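# ON THE FLUCTUATION OF CONVEX FUNCTIONS IN AN ADAPTIVE PROCESS FOR LEARNING FINITE PATTERNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

An organ trained at a constant rate on randomly presented patterns does not in general come to rest, even when its mean state converges. One therefore asks how much its performance varies from one training sequence to another. The usual measures of performance, such as the mean square error, the worst margin and the distance from the solution space, are convex or concave functions of the state.

Horibe [7, Theorem 3] bounded the standard deviation of the state $w_t$ under Widrow's linear trainer, now known as the LMS algorithm or as constant-step stochastic gradient descent for least squares. That standard deviation adds up the variances in all directions. We show that for a convex function only the worst single direction counts, up to a term proportional to the length of one training step.

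Let finitely many patterns of length at most $R$ be presented independently with a fixed distribution, and let the rate satisfy $0<\alpha<2/R^2$. We prove that every convex function $\varphi$ satisfies

$$\operatorname{Var}\varphi(w_t)\le(\sigma_t+27b_t)^2\,E\|\nabla\varphi(w_t)\|^2 .$$

If $\varphi$ is also 1-Lipschitz, we prove that

$$\operatorname{prob}\Big\{|\varphi(w_t)-E\varphi(w_t)|>(\sigma_t+27b_t)\sqrt{2u}+18b_tu\Big\}\le 2e^{-u}\qquad(u\ge0).$$

Here $\sigma_t$ is the largest standard deviation of the state in one direction up to time $t$. The number $b_t$ is $R/(2-\alpha R^2)$ times the largest absolute correction prescribed by the trainer at the mean states before time $t$. The dimension, the number of patterns, the time and the conditioning enter only through these two numbers. The coefficient of $\sigma_t$ is best possible. Neither convexity nor the term linear in $u$ can be dropped.

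## 2. Formulation and definitions.

The stimuli $j\in S=\{1,\dots,k+l\}$ have codes $f_j\in\mathbf R^n$, not all zero, labels $\xi_j$, and probabilities $p_j>0$. In [7] the codes are binary, and $\xi_j=1$ for $j\le k$, $\xi_j=-1$ for $j>k$. We allow arbitrary real codes and, until section 9, arbitrary real labels.

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. For symmetric matrices, $\lambda(B)$ is the largest eigenvalue of $B$, and $B\preceq C$ means that $C-B$ is non-negative definite. For a convex function $\varphi:\mathbf R^n\to\mathbf R$, the symbol $\nabla\varphi$ denotes any fixed choice of subgradients.

DEFINITION 1. Let $(x_t,\xi(t))$, $t=0,1,\dots$, be the codes and labels of stimuli drawn independently according to $p$. Given a fixed initial state $w_0$ and a threshold $\theta$, the *state* is defined by

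$$w_{t+1}=w_t+\big(\xi(t)-\alpha(w_t'x_t-\theta)\big)x_t. \tag{1}$$

We denote its mean by $m_t$ and its covariance matrix by $\Sigma_t$. We put $D_t^2=E\|w_t-m_t\|^2$ and $A=E(xx')$, omitting the time index where it is immaterial.

DEFINITION 2. The *correction at the mean state* is $c_s(j)=\xi_j-\alpha(m_s'f_j-\theta)$. For $t\ge1$ we put $\bar c_t=\max_{0\le s<t}\max_j|c_s(j)|$.

Unless the contrary is stated, we work under the following assumption.

ASSUMPTION 1. $0<\alpha<2/R^2$, where $R=\max_j\|f_j\|$. We write $\delta=2-\alpha R^2$.

DEFINITION 3. For $t\ge1$ and $u\ge0$,

$$\sigma_t=\max_{0\le s\le t}\sqrt{\lambda(\Sigma_s)},\qquad b_t=\frac{R\bar c_t}{\delta},\qquad \Psi_t(u)=(\sigma_t+27b_t)\sqrt{2u}+18b_tu .$$

Our results need $A$ to be positive definite only in section 8.

## 3. Horibe's bound and later estimates.

Let $m$ be the least eigenvalue of $A$, and put $M=\lambda(E(\|x\|^2xx'))$ and $\pi^2=E\|(\xi+\alpha\theta)x\|^2$. For binary codes with $m>0$, and for $M\alpha^2-2m\alpha+1\le\rho<1$, Horibe proved that

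$$D_t^2\le\Big[\rho^{t/2}\|w_0\|+\frac{1-\rho^{t/2}}{1-\sqrt\rho}\,\pi\Big]^2-\|m_t\|^2. \tag{2}$$

This also bounds the variance of every 1-Lipschitz function of $w_t$. The condition on $\rho$ requires $\alpha<2m/M$. For codes of equal length this reads $\alpha R^2<2m/\lambda(A)$, which implies assumption 1. If the longest code is rare, (2) may apply beyond $2/R^2$, but section 10 shows that exponential tail bounds uniform in time then fail in general.

Second moments are now well understood. Jain et al. [8] bounded the limiting covariance matrix in operator norm, without a factor $1/m$. Dereziński and Dong [4] and Schliserman and Koren [13] obtained the optimal rate $O(1/t)$, free of the conditioning, for the expected error when the labels can be fitted exactly.

Tail estimates are known as well, often for more general recursions than (1). Durmus et al. [6] treat linear functions of the state. Their leading term is a constant multiple of the Gaussian one, while their remainder and admissible step size depend on the conditioning. Merad and Gaïffas [10] transfer concentration from the gradient noise to the iterates, with constants containing $m^{-1/2}$; their dimension-free bounds assume a stronger concentration property of the noise. Wang et al. [15] give Gaussian approximations and tail bounds for small steps, with problem-dependent constants. Anderson et al. [2] study the concentration of the error norm in methods of Kaczmarz type. We know of no earlier estimate for (1) that covers all convex functions, with absolute constants, throughout assumption 1.

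Our model is Talagrand's inequality for convex functions of independent bounded variables [14]. We use the coupling by which Marton [9] proved inequalities of this kind; see also Samson [12], and [1] for the connection with convex Poincaré inequalities. These results do not apply directly, since the coordinates of $w_t$ are dependent and $\varphi(w_t)$ is not a convex function of the stimuli. The additional estimates needed are those of section 6.

## 4. A note on upper bounds for $\sigma_t$ and $\bar c_t$.

Put $a_j=\sqrt\alpha f_j$ and $N_j=I-a_ja_j'$. If stimulus $j$ is presented at time $s$, subtracting means in (1) gives

$$w_{s+1}-m_{s+1}=N_j(w_s-m_s)+c_s(j)f_j-\sum_ip_ic_s(i)f_i. \tag{3}$$

Each $N_j$ is a contraction, because

$$N_j^2=I-(2-\|a_j\|^2)a_ja_j'\preceq I-\delta a_ja_j'. \tag{4}$$

The first assertion below is a variant of the covariance bound in [8].

LEMMA 1. *For every $t\ge1$,*

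$$\sigma_t^2\le\frac{\bar c_t^{\,2}}{\alpha\delta},\qquad \bar c_t^{\,2}\le\frac{\sum_jp_jc_0(j)^2}{\min_jp_j}.$$

*Proof.* The vector $w_s-m_s$ is centered and independent of the stimulus at time $s$. Hence (3) gives $\Sigma_{s+1}\preceq\sum_jp_jN_j\Sigma_sN_j+\bar c_t^{\,2}A$ for $s<t$. By (4), $\sum_jp_jN_j^2\preceq I-\alpha\delta A$. The first assertion follows by induction from $\Sigma_0=0$.

With $v=\sum_ip_ic_s(i)f_i$ we have $c_{s+1}(j)=c_s(j)-\alpha f_j'v$. Thus $\sum_jp_jc_s(j)^2$ changes in one step by $-2\alpha\|v\|^2+\alpha^2v'Av\le0$, which gives the second assertion. q.e.d.

In particular $\sigma_t$, $b_t$ and $D_t\le\sqrt n\,\sigma_t$ have bounds that involve neither $t$ nor $m$.

## 5. Marton's coupling of two stimulus sequences.

Fix $t\ge1$. If $\bar c_t=0$, then $w_t=m_t$ by (3) and there is nothing to estimate. So let $\bar c_t>0$, and measure $w_t-m_t$ in the unit $\bar c_t/\sqrt\alpha$. Write $\sigma$ and $b$ for $\sigma_t$ and $b_t$ in this unit, and put $\beta=\sqrt\alpha R$. Then $\|a_j\|\le\beta$, $\beta^2+\delta=2$ and $b=\beta/\delta$, while $\sigma^2\le1/\delta$ by lemma 1. Consequently

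$$\beta^2\delta\le1,\qquad \beta\le2b,\qquad \beta^2\sigma\le b,\qquad \beta^2\sigma^2\le2b^2,\qquad \beta\sigma^2\delta^{-1/2}\le b\sigma. \tag{5}$$

As is usual for iterated random maps [5], we number the stimuli backwards, so that the index $s=1,\dots,t$ refers to time $t-s$. Put

$$r_s(j)=\frac{c_{t-s}(j)}{\bar c_t},\qquad \zeta_s(j)=r_s(j)a_j-\sum_ip_ir_s(i)a_i,\qquad T_s^j(v)=N_jv+\zeta_s(j).$$

Note that $|r_s(j)|\le1$. For $\mathbf j=(j_1,\dots,j_t)\in S^t$ let

$$e(\mathbf j)=T_1^{j_1}\circ\cdots\circ T_t^{j_t}(0),\qquad w(\mathbf j)=m_t+\frac{\bar c_t}{\sqrt\alpha}\,e(\mathbf j).$$

By (3), under the product measure $P=p^{\otimes t}$ the vector $w(\mathbf j)$ has the law of $w_t$.

Let $Q$ be any probability measure on $S^t$, and let $K=\sum Q\log(Q/P)$ be its relative entropy. Denote by $q_s$ the conditional law of $j_s$ given $j_1,\dots,j_{s-1}$ under $Q$. We draw pairs $(i_s,j_s)$ successively. Given the earlier pairs, the pair $(i,i)$ has probability $\min(p_i,q_s(i))$, and a pair $(i,j)$ with $i\ne j$ has probability

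$$\frac{(p_i-q_s(i))_+\,(q_s(j)-p_j)_+}{\sum_h(p_h-q_s(h))_+},$$

read as zero if $q_s=p$. The two conditional marginals are $p$ and $q_s$. Hence $\mathbf i$ has law $P$ and $\mathbf j$ has law $Q$.

Let $\mathcal G_s$ be the $\sigma$-field generated by the first $s$ pairs. The construction has two further properties.

(I) The sequence $(i_{s+1},\dots,i_t)$ is independent of $\mathcal G_s$.

(II) The conditional law of all later pairs given $\mathcal G_s$ depends only on $j_1,\dots,j_s$.

Taylor's formula gives $y\log y-y+1\ge(y-1)^2/(2\max(1,y))$ for $y\ge0$. Together with the chain rule for relative entropy, this yields

$$L^2:=\sum_{s=1}^tE\sum_j\frac{(q_s(j)-p_j)^2}{\max(p_j,q_s(j))}\le2K. \tag{6}$$

For a sequence of random scalars, vectors or matrices we write

$$[Z]=\Big(\sum_{s=1}^tE\|Z_s\|^2\Big)^{1/2},\qquad \Delta Z_s=Z_s-Z_{s-1}.$$

An array $Y_s(j)$ is called *predictable* if $Y_s(j)$ is $\mathcal G_{s-1}$-measurable for each fixed $j$. For such an array, $[Y]_p$ and $[Y]_q$ denote the above norms of the sequences $Y_s(i_s)$ and $Y_s(j_s)$ respectively.

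LEMMA 2. *Let $Y$ be predictable with $\|Y_s(j)\|\le\Theta$, and let $\chi_s$ be the indicator of $\{i_s\ne j_s\}$. Then*

$$\sum_sE\sum_j|q_s(j)-p_j|\,\|Y_s(j)\|\le L[Y]_p+L^2\Theta, \tag{7}$$

$$\big|[Y]_p-[Y]_q\big|\le L\Theta, \tag{8}$$

$$\sum_sE\chi_s\|Y_s(i_s)\|\le L[Y]_p,\qquad \sum_sE\chi_s\|Y_s(j_s)\|\le L[Y]_q. \tag{9}$$

*Proof.* Call the left side of (7) $Z$. Since $\max(p,q)\le p+|q-p|$, Schwarz's inequality gives $Z^2\le L^2([Y]_p^2+\Theta Z)$, which implies (7).

Inequality (8) follows from Minkowski's inequality and $(\sqrt p-\sqrt q)^2\le(p-q)^2/\max(p,q)$.

Finally, the conditional probability of $\{i_s=i,\ j_s\neq i\}$ is $(p_i-q_s(i))_+$, and $\max(p_i,q_s(i))=p_i$ wherever this is positive. Schwarz's inequality gives the first part of (9). The second part is symmetric. q.e.d.

## 6. Estimates along the coupling.

In this section $\gamma$ is a random vector, depending on the coupled sequences, with

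$$E\|\gamma\|^2\le1,\qquad\|\gamma\|\le\kappa$$

for a constant $\kappa$. It will later be a subgradient. Our aim is to estimate $E\gamma'(e(\mathbf j)-e(\mathbf i))$.

Put $W_t=0$ and $W_{s-1}=T_s^{i_s}(W_s)$, so that $W_0=e(\mathbf i)$. The vector $W_s$ has the law of $w_{t-s}-m_{t-s}$ in our unit, and is independent of $\mathcal G_s$ by (I). Its covariance matrix $C_s$ satisfies $C_s\preceq\sigma^2I$ and

$$C_{s-1}=\sum_jp_jN_jC_sN_j+\Gamma_s,\qquad \Gamma_s:=\sum_jp_j\zeta_s(j)\zeta_s(j)'\preceq\sum_jp_ja_ja_j'. \tag{10}$$

Define further, with $\Phi_0=I$,

$$\Phi_s=N_{j_1}\cdots N_{j_s},\qquad g_s=E(\gamma\mid\mathcal G_s),\qquad H_s=E(\gamma W_s'\mid\mathcal G_s),\qquad z_s=\Phi_s'g_s .$$

Each $\Phi_s$ is a contraction, so $\|z_s\|\le\kappa$. The orthogonality of martingale differences gives

$$\|g_0\|^2+[\Delta g]^2\le1. \tag{11}$$

LEMMA 3. *We have $\|H_sv\|\le\kappa\sigma\|v\|$ for every vector $v$, and*

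$$\Big(\sum_sE\|H_{s-1}a_{i_s}\|^2\Big)^{1/2}\le\frac5\delta,\qquad \beta[\Delta H]\le\frac5\delta .$$

*Proof.* Since $W_s$ is independent of $\mathcal G_s$, we have $\|H_sv\|\le\kappa E|W_s'v|\le\kappa\sigma\|v\|$.

Write $a=a_{i_s}$ and $F_s=r_s(i_s)\Delta g_s$, so that $[F]\le1$. The recursion for $W_s$ gives

$$H_{s-1}=E\big(H_sN_{i_s}+g_s\zeta_s(i_s)'\mid\mathcal G_{s-1}\big)=E\big(H_sN_{i_s}+F_sa'\mid\mathcal G_{s-1}\big).$$

Indeed, in both expressions the last term contributes the conditional covariance of $g_s$ and $r_s(i_s)a$. Hence, if we put

$$U_s=F_s-H_sa,\qquad V_s=H_s+U_sa'-H_{s-1},$$

then $E(V_s\mid\mathcal G_{s-1})=0$. Using $H_sa=F_s-U_s$, we obtain

$$E\|H_{s-1}\|^2+E\|V_s\|^2=E\|H_s+U_sa'\|^2=E\|H_s\|^2+2EU_s'F_s-E(2-\|a\|^2)\|U_s\|^2 .$$

Sum over $s$. As $H_t=0$, we get $[V]^2+\delta[U]^2\le2[U]$. Therefore $[U]\le2/\delta$ and $[V]\le\delta^{-1/2}$. Now

$$H_{s-1}a=F_s-(1-\|a\|^2)U_s-V_sa,\qquad \Delta H_s=V_s-U_sa',$$

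and $|1-\|a\|^2|\le1$. The two quantities in question are thus at most $1+2/\delta+\beta\delta^{-1/2}$ and $\beta\delta^{-1/2}+2\beta^2/\delta$. Both are at most $5/\delta$, because $\delta\le2$, $\beta^2\le2$ and $\beta\sqrt\delta\le1$. q.e.d.

LEMMA 4. *We have*

$$J:=\Big(\sum_sE(a_{i_s}'z_{s-1})^2\Big)^{1/2}\le\delta^{-1/2}+\beta(1+\kappa L).$$

*Proof.* Put $y_s=\Phi_{s-1}a_{j_s}$. By (4), $\delta y_sy_s'\preceq\Phi_{s-1}\Phi_{s-1}'-\Phi_s\Phi_s'$, so that $\sum_sy_sy_s'\preceq I/\delta$ on every path. Since $y_s$ is $\mathcal G_s$-measurable, Jensen's inequality gives

$$\sum_sE(y_s'g_s)^2\le E\sum_s(y_s'\gamma)^2\le1/\delta .$$

The predictable array $Y_s(j)=a_j'z_{s-1}$ satisfies $Y_s(j_s)=y_s'g_s-y_s'\Delta g_s$. Hence $[Y]_q\le\delta^{-1/2}+\beta$. Now apply (8) with $\Theta=\beta\kappa$. q.e.d.

The next lemma is responsible for the exact coefficient of $\sigma_t$.

LEMMA 5. *We have*

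$$G:=\Big(\sum_sE\,z_{s-1}'\Gamma_sz_{s-1}\Big)^{1/2}\le\sigma+4b(2+\kappa L).$$

*Proof.* Let $\mu>0$ be a constant to be chosen at the end, and put $\nu=\sqrt{\mu\delta}$. Let $B_s=\mu C_s(C_s+\mu I)^{-1}$, the parallel sum [3] of $C_s$ and $\mu I$. Then $0\preceq B_s\preceq\sigma^2I$ and $B_t=0$. Completing the square, we have for all vectors $z,h$

$$(z-h)'C_s(z-h)+\mu\|h\|^2=z'B_sz+(h-B_sz/\mu)'(C_s+\mu I)(h-B_sz/\mu). \tag{12}$$

For each $s$ we abbreviate

$$z=z_{s-1},\qquad h=B_{s-1}z/\mu,\qquad v_j=N_jh-B_sN_jz/\mu .$$

By (12) at index $s-1$, we have $z'B_{s-1}z=(z-h)'C_{s-1}(z-h)+\mu\|h\|^2$. Substitute (10), use $\|h\|^2\ge\|N_jh\|^2+\delta(a_j'h)^2$, and apply (12) at index $s$ to the pair $N_jz$, $N_jh$. The result is

$$z'B_{s-1}z\ge\sum_jp_j\,z'N_jB_sN_jz+(z-h)'\Gamma_s(z-h)+\mu\sum_jp_j\big(\|v_j\|^2+\delta(a_j'h)^2\big). \tag{13}$$

Define $G_1,G_2\ge0$ by

$$G_1^2=\sum_sE(z-h)'\Gamma_s(z-h),\qquad G_2^2=\mu\sum_sE\sum_jp_j\big(\|v_j\|^2+\delta(a_j'h)^2\big).$$

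Minkowski's inequality and the bound on $\Gamma_s$ in (10) give

$$G\le G_1+G_2/\nu. \tag{14}$$

Next consider the predictable array

$$\psi_s(j)=(N_jB_sN_j-B_s)z=-a_j(a_j'B_sN_jz)-B_sa_j(a_j'z).$$

By (5), $\|\psi_s(j)\|\le2\beta^2\sigma^2\kappa\le4b^2\kappa$. Moreover $a_j'B_sN_jz=\mu\big((1-\|a_j\|^2)a_j'h-a_j'v_j\big)$, and therefore

$$(a_j'B_sN_jz)^2\le\mu^2\Big(\frac1\delta+\beta^2\Big)\big(\delta(a_j'h)^2+\|v_j\|^2\big)\le\frac{2\mu^2}{\delta}\big(\delta(a_j'h)^2+\|v_j\|^2\big).$$

With lemma 4 and (5), this gives

$$[\psi]_p\le\beta\sqrt{2\mu/\delta}\;G_2+\beta\sigma^2J\le\sqrt2\,b\nu G_2+b\sigma+2b^2(1+\kappa L). \tag{15}$$

We now expand $z_s'B_sz_s$, using $z_s=N_{j_s}(z+\Phi_{s-1}'\Delta g_s)$. The cross term is $2(\psi_s(j_s)+B_sz)'\Phi_{s-1}'\Delta g_s$, and the part containing $B_sz$ has mean zero. Thus

$$Ez_s'B_sz_s\le E\sum_jq_s(j)\,z'N_jB_sN_jz+2E\|\psi_s(j_s)\|\,\|\Delta g_s\|+\sigma^2E\|\Delta g_s\|^2 .$$

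Combine this with (13) and sum over $s$. Since $\sum_j(q_s(j)-p_j)=0$ and $[\Delta g]\le1$, we find

$$G_1^2+G_2^2\le g_0'B_0g_0+\sigma^2[\Delta g]^2+\sum_sE\sum_j(q_s(j)-p_j)\,z'\psi_s(j)+2[\psi]_q .$$

By (11), (7) and (8), the right side is at most

$$\sigma^2+(2+\kappa L)\big([\psi]_p+4b^2\kappa L\big).$$

Put $\omega=b(2+\kappa L)$ and $\Lambda=\sigma+\sqrt6\,\omega$. Neither depends on $\mu$. By (15),

$$G_1^2+G_2^2\le\sigma^2+\omega\sigma+6\omega^2+\sqrt2\,\omega\nu G_2\le\Lambda^2+\sqrt2\,\omega\nu G_2 .$$

Hence $G_1^2+(G_2-\omega\nu/\sqrt2)^2\le\Lambda^2+\omega^2\nu^2/2$. By (14) and Schwarz's inequality,

$$G\le\sqrt{(1+\nu^{-2})(\Lambda^2+\omega^2\nu^2/2)}+\omega/\sqrt2 .$$

Choose $\mu$ so that $\nu^2=\sqrt2\Lambda/\omega$. The square root then equals $\Lambda+\omega/\sqrt2$, and $G\le\sigma+(\sqrt6+\sqrt2)\omega\le\sigma+4\omega$. q.e.d.

LEMMA 6. *If $\gamma$ is a function of $\mathbf i$ alone or of $\mathbf j$ alone, then*

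$$\big|E\gamma'(e(\mathbf j)-e(\mathbf i))\big|\le(\sigma+27b)L+9b\kappa L^2 .$$

*Proof.* The vectors $T_1^{j_1}\circ\cdots\circ T_s^{j_s}(W_s)$, $s=0,\dots,t$, lead from $e(\mathbf i)$ to $e(\mathbf j)$. Adding their successive differences, we get

$$e(\mathbf j)-e(\mathbf i)=\sum_s\Phi_{s-1}\big\{\zeta_s(j_s)-\zeta_s(i_s)-(a_{j_s}a_{j_s}'-a_{i_s}a_{i_s}')W_s\big\}.$$

Multiply the $s$-th term by $\gamma'$ and condition on $\mathcal G_s$. It becomes

$$g_s'\Phi_{s-1}\big(\zeta_s(j_s)-\zeta_s(i_s)\big)-(\Phi_{s-1}a_{j_s})'H_sa_{j_s}+(\Phi_{s-1}a_{i_s})'H_sa_{i_s}.$$

Substitute $g_s=g_{s-1}+\Delta g_s$ and $H_s=H_{s-1}+\Delta H_s$. Then $E\gamma'(e(\mathbf j)-e(\mathbf i))=I_1-I_2+I_3$, where

$$I_1=\sum_sE\sum_j(q_s(j)-p_j)\,z_{s-1}'\zeta_s(j),\qquad I_2=\sum_sE\sum_j(q_s(j)-p_j)\,(\Phi_{s-1}a_j)'H_{s-1}a_j,$$

and $I_3$ collects the terms containing $\Delta g_s$ and $\Delta H_s$.

Since $|z_{s-1}'\zeta_s(j)|\le2\beta\kappa\le4b\kappa$, inequality (7) and lemma 5 give

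$$|I_1|\le LG+4b\kappa L^2\le(\sigma+8b)L+8b\kappa L^2 .$$

By lemma 3 and (5), $|(\Phi_{s-1}a_j)'H_{s-1}a_j|\le\beta\|H_{s-1}a_j\|\le b\kappa$. So (7) and lemma 3 give

$$|I_2|\le5bL+b\kappa L^2 .$$

The $s$-th term of $I_3$ vanishes when $i_s=j_s$, and $\|\zeta_s(j)-\zeta_s(i)\|\le2\beta$. Therefore

$$|I_3|\le\sum_sE\chi_s\big(2\beta\|\Delta g_s\|+2\beta^2\|\Delta H_s\|\big).$$

If $\gamma$ depends on $\mathbf i$ alone, then $g_s$ and $H_s$ are functions of $i_1,\dots,i_s$ by (I). If $\gamma$ depends on $\mathbf j$ alone, they are functions of $j_1,\dots,j_s$ by (II), because $W_s$ involves only $i_{s+1},\dots,i_t$. So the increments have the form $Y_s(i_s)$ in the first case and $Y_s(j_s)$ in the second, with $Y$ predictable. By (9), (11) and lemma 3,

$$|I_3|\le L\big(2\beta[\Delta g]+2\beta^2[\Delta H]\big)\le14bL .$$

The three bounds add up to the assertion. q.e.d.

## 7. Standard deviation and tails of a convex function of $w_t$.

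Return to the original unit. By lemma 6 and (6), for $\gamma$ as in that lemma,

$$\big|E\gamma'(w(\mathbf j)-w(\mathbf i))\big|\le(\sigma_t+27b_t)\sqrt{2K}+18b_t\kappa K. \tag{16}$$

Let $\varphi$ be convex, and write $E_P\varphi$ and $E_Q\varphi$ for the means of $\varphi(w(\cdot))$ under $P$ and $Q$. Convexity gives

$$E\,\nabla\varphi(w(\mathbf i))'(w(\mathbf j)-w(\mathbf i))\le E_Q\varphi-E_P\varphi\le E\,\nabla\varphi(w(\mathbf j))'(w(\mathbf j)-w(\mathbf i)). \tag{17}$$

We first estimate $v=\operatorname{Var}\varphi(w_t)$ by the standard linearization of a transport inequality (cf. [11]). Suppose $v>0$. Then $E_P\|\nabla\varphi\|^2>0$, for otherwise every possible value of $w_t$ would minimize $\varphi$. For small $\varepsilon>0$ take $Q=(1+\varepsilon(\varphi-E_P\varphi))P$. As $S^t$ is finite, this is a probability measure, and

$$E_Q\varphi-E_P\varphi=\varepsilon v,\qquad 2K=\varepsilon^2v+O(\varepsilon^3).$$

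Apply (16) to $\gamma=\nabla\varphi(w(\mathbf j))/(E_Q\|\nabla\varphi\|^2)^{1/2}$, for which $\kappa$ stays bounded as $\varepsilon\to0$. By (17),

$$\varepsilon v\le\big(E_Q\|\nabla\varphi\|^2\big)^{1/2}\big\{(\sigma_t+27b_t)\,\varepsilon\sqrt v+O(\varepsilon^2)\big\}.$$

Dividing by $\varepsilon\sqrt v$ and letting $\varepsilon\to0$, we obtain $\sqrt v\le(\sigma_t+27b_t)(E_P\|\nabla\varphi\|^2)^{1/2}$.

Next let $\varphi$ also be 1-Lipschitz. Then (16) applies with $\kappa=1$ to both sides of (17), so that

$$|E_Q\varphi-E_P\varphi|\le\Psi_t(K)\quad\text{for every }Q. \tag{18}$$

Let $\Omega$ be either of the events $\{\pm(\varphi-E_P\varphi)>\Psi_t(u)\}$, and suppose $P(\Omega)>0$. For $Q=P(\cdot\mid\Omega)$ we have $K=-\log P(\Omega)$, and (18) gives $\Psi_t(u)<\Psi_t(K)$. Hence $K>u$, that is, $P(\Omega)<e^{-u}$.

This proves our main result.

THEOREM 1. *Consider the process (1) with finitely many stimuli, any initial state $w_0$, and $0<\alpha<2/R^2$. Let $t\ge1$, and let $\sigma_t$, $b_t$ be as in definition 3. Then every convex function $\varphi:\mathbf R^n\to\mathbf R$ satisfies*

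$$\operatorname{Var}\varphi(w_t)\le(\sigma_t+27b_t)^2\,E\|\nabla\varphi(w_t)\|^2. \tag{19}$$

*If $\varphi$ is convex and 1-Lipschitz, then for either sign and every $u\ge0$,*

$$\operatorname{prob}\Big\{\pm\big(\varphi(w_t)-E\varphi(w_t)\big)>(\sigma_t+27b_t)\sqrt{2u}+18b_tu\Big\}\le e^{-u}. \tag{20}$$

For comparison, even the exact value of $D_t$ gives only the deviation $D_te^{u/2}$ at level $e^{-u}$ through Chebyshev's inequality.

Inequality (19) needs no Lipschitz condition. For example, the mean square error $\varphi(w)=\sum_jp_j(\xi_j-\alpha(w'f_j-\theta))^2$ satisfies $\|\nabla\varphi\|^2\le4\alpha^2\lambda(A)\varphi$ by Schwarz's inequality. Its variance is therefore at most $4\alpha^2\lambda(A)(\sigma_t+27b_t)^2$ times its mean.

## 8. The limiting state.

Suppose now that $m>0$, and put $m_\infty=\alpha^{-1}A^{-1}E((\xi+\alpha\theta)x)$. The corrections $c_*(j)=\xi_j-\alpha(m_\infty'f_j-\theta)$ satisfy $\sum_jp_jc_*(j)f_j=0$.

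Let $w_t^*$ be the process started at $m_\infty$ and driven by the same stimuli as $w_t$. Its mean is constantly $m_\infty$. By (4), $\sum_jp_jN_j^2\preceq(1-\alpha\delta m)I$, so that

$$E\|w_t-w_t^*\|^2\le(1-\alpha\delta m)^t\|w_0-m_\infty\|^2\to0 .$$

By (3), $w_t^*$ has the law of the $t$-th partial sum of

$$w_\infty=m_\infty+\sum_{s\ge1}N_{i_1}\cdots N_{i_{s-1}}\,c_*(i_s)f_{i_s},$$

where the $i_s$ are independent with law $p$. The terms are martingale differences, and their mean squares are bounded by a geometrically decreasing sequence. Hence the series converges in mean square, and the covariance matrices of the partial sums increase to the covariance matrix $\Sigma_\infty$ of $w_\infty$.

Theorem 1 therefore applies to every partial sum with the constants

$$\sigma_*=\sqrt{\lambda(\Sigma_\infty)},\qquad b_*=\frac{R\max_j|c_*(j)|}{\delta}.$$

For Lipschitz $\varphi$, the values of $\varphi$ at the partial sums converge in mean square. So the variance bound passes to the limit, and so does (20), whose events are defined by strict inequalities. Finally, the linear function given by a leading unit eigenvector of $\Sigma_\infty$ has standard deviation exactly $\sigma_*$. We have thus proved:

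THEOREM 2. *Let $A$ be positive definite and $0<\alpha<2/R^2$. For every initial state, $w_t$ converges in law to $w_\infty$, and*

$$\sigma_*\le\sup_\varphi\sqrt{\operatorname{Var}\varphi(w_\infty)}\le\sigma_*+27b_*,$$

*the supremum being over all convex 1-Lipschitz functions. Each such function satisfies (20) with $w_\infty,\sigma_*,b_*$ in place of $w_t,\sigma_t,b_t$.*

## 9. Probability for $w_t$ to be a solution.

The purpose of (2) in [7] was to examine whether the state itself classifies all stimuli correctly. Let $\xi_j=\pm1$ and $f_j\ne0$ for all $j$, and define the *margin*

$$d(w)=\min_jd_j(w),\qquad d_j(w)=\frac{\xi_j(w'f_j-\theta)}{\|f_j\|}.$$

The solution space is $S(\theta)=\{w:d(w)>0\}$. The function $-d$ is convex and 1-Lipschitz, so both inequalities (20) apply to it.

The expected margin can be located as follows. Concavity gives $Ed(w_t)\le d(m_t)$. In the other direction, let $\Omega_j$ be the event that $j$ is the first index attaining the minimum in $d(w_t)$. If $P(\Omega_j)>0$, then (18), applied to the affine function $d_j$, gives

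$$E(d(w_t)\mid\Omega_j)\ge d(m_t)-\Psi_t\big(-\log P(\Omega_j)\big).$$

Average over $j$. Since $\Psi_t$ is concave and non-decreasing, and $-\sum_jP(\Omega_j)\log P(\Omega_j)\le\log(k+l)$, the loss is at most $\Psi_t(\log(k+l))$. We obtain:

THEOREM 3. *Let the labels be $\pm1$, the codes non-zero, and $0<\alpha<2/R^2$. For $t\ge1$ and $u\ge0$,*

$$\operatorname{prob}\{w_t\in S(\theta)\}\ge1-e^{-u}\quad\text{if }Ed(w_t)>\Psi_t(u),$$

$$\operatorname{prob}\{w_t\in S(\theta)\}\le e^{-u}\quad\text{if }Ed(w_t)\le-\Psi_t(u).$$

*Moreover $0\le d(m_t)-Ed(w_t)\le\Psi_t(\log(k+l))$.*

Thus, except with probability $e^{-u}$, the sign of the expected margin decides success outside a window of half-width $\Psi_t(u)$. This window carries no additional factor for the number of stimuli that must be classified simultaneously.

## 10. Notes on the sharpness of theorem 1.

In examples (a)–(d) the codes are binary, the labels are $\pm1$, and $\theta=0$, $w_0=0$, $E(\xi x)=0$. Hence $m_t=0$ and $\bar c_t=1$. As in [7], different stimuli may have the same code.

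(a) *The coefficient of $\sigma_t$ cannot be reduced.* Take $n=1$ and two equally likely stimuli with code 1 and opposite labels. Then $w_\infty=\sum_{s\ge0}(1-\alpha)^s\varepsilon_s$ with independent random signs $\varepsilon_s$, and

$$\sigma_*^2=\frac1{\alpha(2-\alpha)},\qquad b_*=\frac1{2-\alpha}.$$

As $\alpha\to0$ we have $b_*/\sigma_*\to0$, and $w_\infty/\sigma_*$ tends in law to a standard normal variable by Lindeberg's theorem. Take $\varphi(w)=w$ and pass to the limit as in section 8. Since the normal tail at $y$ is $e^{-(1+o(1))y^2/2}$, neither (19) nor (20) holds with a smaller coefficient of $\sigma_t$, whatever absolute constants replace 27 and 18.

(b) *The term $b_t$ is needed in (19).* Take $\alpha=t=1$. With probability $1/2$ present the zero code, and otherwise present a uniformly chosen coordinate vector with an independent fair label. Then $\sigma_1^2=1/(2n)$ and $b_1=1$, while $\operatorname{Var}\|w_1\|=1/4$.

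(c) *The term linear in $u$ is needed in (20).* Take $n+1$ equally likely stimuli: the $n$ coordinate vectors with label 1, and $(1,\dots,1)'$ with label $-1$. Let $n\ge2$ and $\alpha=\eta/n$, with $0<\eta<2$ fixed. By lemma 1, $\sigma_t+b_t=O(\sqrt n)$ uniformly in $t$.

Fix a positive integer $u$, put $t=un$, and let $Z$ be the sum of the coordinates of $w_t$. With probability $(1+1/n)^{-un}\ge e^{-u}$, the negative stimulus never appears. On this event the coordinates stay non-negative, so $Z\le t$. The conditional mean of $Z$ is

$$\sum_{s<t}(1-\alpha/n)^s\ge t(1-u\eta/n).$$

Apply Markov's inequality to $t-Z$ on this event. For large $n$, it shows that the centered 1-Lipschitz linear function $Z/\sqrt n$ exceeds $u\sqrt n/2$ with probability at least $e^{-u}/2$. Since $u$ is arbitrary, $\Psi_t(u)$ cannot be replaced by $C(\sigma_t+b_t)\sqrt u$, even if $C$ depends on $\alpha R^2$.

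(d) *Convexity is needed.* Take $\alpha=1$ and $2n$ equally likely stimuli, each coordinate vector occurring with both labels. Then $w_\infty$ is uniform on $\{-1,1\}^n$, and $\sigma_*=b_*=1$. Here $D_t\to\sqrt n$, and the best limiting bound for $D_t$ given by (2) is asymptotic to $2n$. Theorem 2 bounds the standard deviation of every convex 1-Lipschitz function by 28.

Without convexity, the classical example on the cube applies. Let $\varphi$ be the distance from the set of vertices with non-positive coordinate sum. It is 1-Lipschitz and vanishes with probability at least $1/2$. At a vertex with coordinate sum $Z>0$ it is at least $\sqrt{2Z}$. By the central limit theorem, its standard deviation is at least a constant times $n^{1/4}$.

(e) *The bound $2/R^2$ cannot be raised.* Suppose that $\alpha\|f_j\|^2>2$ for some $j$, and that $c_0(j)\ne0$. Each presentation of $j$ multiplies $\xi_j-\alpha(w'f_j-\theta)$ by $1-\alpha\|f_j\|^2<-1$. Thus $|w_t'f_j|$ is exponentially large in $t$ with probability at least $p_j^t$. Even if $m_t$ and $D_t$ remain bounded, and with them $\bar c_t$ and $\sigma_t$, no exponential tail bound can then hold uniformly in $t$.

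We do not claim that the numbers 27 and 18, or the growth of $b_t$ as $\alpha R^2\to2$, are best possible.
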